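\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\title{A Short Proof of Optimal Changepoint Detection and Localization\\
with Bonferroni Triplets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns the main theorem of Jang and Walther (2024), which states that their method
{\sl Lean Bonferroni Changepoint Detection} (LBD) finds all changepoints above a sharp threshold and
encloses each of them in a confidence interval of explicit precision. We give a short, self-contained
proof. If a triplet is recorded by its center and the lengths of its two arms, then being a Bonferroni
triplet amounts to three divisibility conditions. A good triplet is therefore found by rounding three
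integers, and its critical value is bounded by counting in the same coordinates. The only outside fact
we use is the Gaussian tail bound. The proof gives an explicit error probability, and it shows that the
restriction on the distance to the farther neighboring changepoint can be dropped.
\end{abstract}

\section{Introduction}

\subsection{The problem and its motivation}

A changepoint procedure should report short intervals that can be trusted to contain a change, and it
should need as little signal as possible to do so. The standard model for this task is
$$
Y_i\ =\ \mu_i+Z_i,\qquad i=1,\ldots,n,
$$
with $\mu\in\mathbb R^n$ unknown and the $Z_i$ independent $N(0,1)$. The changepoints
$\tau_1<\cdots<\tau_{K_n}$ are the indices $\tau$ with $\mu_{\tau+1}\ne\mu_\tau$, and we put $\tau_0:=0$,
$\tau_{K_n+1}:=n$. The jump at $\tau_k$ and the shorter and the longer gap next to it are
$$
\Delta_k:=|\mu_{\tau_k+1}-\mu_{\tau_k}|,\qquad
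\delta_k:=(\tau_k-\tau_{k-1})\wedge(\tau_{k+1}-\tau_k),\qquad
D_k:=(\tau_k-\tau_{k-1})\vee(\tau_{k+1}-\tau_k).
$$

Fix $p\in(0,1)$ and let $b_n\to\infty$ at any rate. The main theorem of \citet[Theorem~3.1]{JW} says
that, with probability tending to one, LBD simultaneously detects $m_n$ changepoints if each of them
satisfies $D_k\le n^p$ and
\begin{equation}\label{energy}
\Delta_k\sqrt{\frac{\delta_kD_k}{\delta_k+D_k}}\ \ge\
\sqrt{2\log\frac n{\delta_k}}+\sqrt{2\log m_n}+b_n .
\end{equation}
It also bounds the precision of the resulting confidence intervals. Nothing is assumed about the other
changepoints. Since $b_n$ may grow arbitrarily slowly, a proof can lose no more than an additive
constant on the two logarithmic terms. Our aim is to reach this accuracy by a simple argument.

\subsection{Summary of the results and of the argument}

Theorem~\ref{main} below is the theorem of Jang and Walther, with the same procedure, threshold and
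precision, and with an explicit bound on the error probability. As they do, we exhibit one triplet for
each changepoint, compare the mean of its statistic with its critical value, and take a union bound.
The simplification lies in the deterministic part, which is the bulk of their proof.

A Bonferroni triplet is defined as a grid interval with a longer interval attached to its left or to
its right. Lemma~\ref{lattice} replaces this by a symmetric description: the admissible arm lengths are
the same on both sides and can be chosen independently, and then the center can be any multiple of a
certain spacing. So we choose the lengths first and the position last. We shrink both arms of the ideal
window slightly, round each to an admissible length, and slide the center to the grid. Because of the
shrinking it does not matter whether a length is rounded up or down, so the rounding stays within one
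dyadic range. It also does not matter which arm comes out shorter. The construction has no cases, and
the same description bounds the number of triplets by a product of three counts.

This gives a statement about a single window, Proposition~\ref{window}. The theorem follows by cutting
the two gaps at the claimed precision and checking that the remaining window is large enough. Two other
choices of the window show that $D_k\le n^p$ can be weakened to $\delta_k\le n^p$
(Corollary~\ref{long}) and recover the result of Jang and Walther on the number of changepoints
(Corollary~\ref{number}). Their lower bounds are separate theorems, which we neither use nor revisit.

\subsection{Connections to earlier work}

Critical values of the form $\sqrt{2\log(n/\delta)}+O(1)$ at scale $\delta$ go back to \citet{DS}. The
sparse intervals behind LBD come from \citet{W} and \citet{RW}, and the weighted Bonferroni correction
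from \citet{WP}. \citet{VFLR} call the left side of (\ref{energy}) the energy of the changepoint, and
they determine the rates for detecting and localizing multiple changepoints in terms of it.

The closest argument, and the only earlier proof of the theorem that we know, is in
\citet[Appendix~B.3]{JW}. It inscribes a grid interval in the shorter arm and then fits an extension
into what is left of the window. Each of these two approximations has three cases, since rounding inward
may lead to a lower dyadic range (their Lemma~B.1). The second approximation depends on the first, so
the errors are passed through a chain of ratio estimates, and the requirement that the extension be the
longer piece needs a further adjustment. The bound on the critical value (their Lemma~B.3) is obtained
by adapting the proof of Theorem~2 in \citet{WP}. Finally, the window is defined through an implicit
minimal radius, which is then estimated by locating the root of an auxiliary function. The proof below
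does without the interval approximation, the ordering of the arms, the appeal to another paper's proof
and the implicit radius. \citet{DW} recently combined the same triplets with false discovery rate
control, and their power analysis again invokes Lemma~B.1.

Besides the overall plan, we take from Jang and Walther the idea of cutting both gaps at a common radius.
Our count of triplets is a cruder version of the one behind their Proposition~2.2. Describing a local
test by its center and two bandwidths is customary for moving sum procedures, see \citet{CK}, and
\citet{PCV} use grids of centers and radii for symmetric windows. What we add is the observation that
Bonferroni triplets have a product structure in these coordinates, and the rounding argument based on it.

\section{LBD in terms of centers and arms}

Sections~\ref{triplets} and \ref{testing} recall the procedure of \citet{JW}. Section~\ref{divis} gives
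the description on which the proof rests.

\subsection{Bonferroni triplets}\label{triplets}

For $0\le\ell\le\ell_{\max}:=\lfloor\log_2(n/4)\rfloor-1$ let
$$
d_\ell:=\Bigl\lceil 2^\ell\big/\sqrt{2\log(en/2^\ell)}\Bigr\rceil ,
$$
and let $\mathcal J_\ell$ consist of the intervals $(i,j]\subset(0,n]$ such that $i$ and $j$ are
multiples of $d_\ell$ and $2^\ell\le j-i<2^{\ell+1}$. Let $\mathcal L_n$ be the set of lengths occurring
in $\bigcup_\ell\mathcal J_\ell$. A triplet of integers $0\le t_1<t_2<t_3\le n$ belongs to
$\mathcal K_\ell$ if
\begin{align*}
&(t_1,t_2]\in\mathcal J_\ell,\quad t_3-t_2\in\mathcal L_n,\quad t_3-t_2\ge t_2-t_1,\\
\text{or}\quad&(t_2,t_3]\in\mathcal J_\ell,\quad t_2-t_1\in\mathcal L_n,\quad t_2-t_1>t_3-t_2 .
\end{align*}
The members of $\bigcup_\ell\mathcal K_\ell$ are the {\sl Bonferroni triplets}. They are grouped into
blocks. With $s_n:=\lceil\log_2\log n\rceil$, block $1$ is
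$\mathcal K_0\cup\cdots\cup\mathcal K_{s_n-1}$, and block $B$ is $\mathcal K_{B-2+s_n}$ for
$2\le B\le B_{\max}:=\ell_{\max}-s_n+2$.\footnote{In \citet{JW} the first block is printed as starting
at $\ell=1$, which would leave $\mathcal K_0$ without a significance level. We start at $\ell=0$, as in
\citet{WP}.}

\subsection{The local tests}\label{testing}

We write a triplet as $t=(c-u,c,c+v)$ and call $c$ its center and $(c-u,c]$, $(c,c+v]$ its arms. Fix
$\alpha\in(0,1)$. A Bonferroni triplet in block $B$ has the statistic and the significance level
$$
T_t:=\bigl|\overline Y_{(c-u,c]}-\overline Y_{(c,c+v]}\bigr|\sqrt{\frac{uv}{u+v}},\qquad
\alpha_t:=\frac{\alpha}{B\,\bigl(\sum_{j=1}^{B_{\max}}j^{-1}\bigr)\,\#(\text{block }B)},
$$
where $\overline Y_I$ is the average of the $Y_i$ over $I$. LBD reports the interval $[c-u+1,c+v-1]$ if
$T_t>z(\alpha_t/2)$, the upper $\alpha_t/2$ quantile of $N(0,1)$. The collection of reported intervals
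is $\mathcal C(\alpha)$. If the interval of $t$ has no changepoint, then $T_t\sim|N(0,1)|$. The
$\alpha_t$ add up to at most $\alpha$, so
\begin{equation}\label{valid}
\mathbb P\bigl(\text{every }J\in\mathcal C(\alpha)\text{ contains a changepoint}\bigr)\ \ge\ 1-\alpha .
\end{equation}

\subsection{Bonferroni triplets are given by three divisibility conditions}\label{divis}

For a positive integer $x$ put $\ell(x):=\lfloor\log_2x\rfloor$ and, if $\ell(x)\le\ell_{\max}$,
$d(x):=d_{\ell(x)}$.

\begin{lem}\label{lattice}
$\mathcal L_n=\{x:\ \ell(x)\le\ell_{\max},\ d(x)\text{ divides }x\}$. A triplet $(c-u,c,c+v)$ in
$[0,n]$ is a Bonferroni triplet if and only if
$$
u\in\mathcal L_n,\qquad v\in\mathcal L_n,\qquad d(u\wedge v)\text{ divides }c,
$$
and it then belongs to $\mathcal K_\ell$ for $\ell=\ell(u\wedge v)$ only.
\end{lem}

All proofs are in Appendix~\ref{proofs}.

\section{LBD detects and localizes all changepoints above the threshold}

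Define
$$
g_k(x):=\Delta_k^{-2}\Bigl(\sqrt{2\log(n/x)}+\sqrt{2\log m_n}+b_n\Bigr)^2,\qquad 0<x\le n .
$$
The precision stated by \citet{JW} is
$$
\rho_k:=\begin{cases}
2g_k(\Delta_k^{-2})&\text{if }\delta_k\ge2g_k(\delta_k),\\[2pt]
\bigl(1-g_k(\delta_k)/\delta_k\bigr)^{-1}g_k(\delta_k)&\text{otherwise.}
\end{cases}
$$
The condition in the first line says that (\ref{energy}) still holds when $D_k$ is replaced by
$\delta_k$. The error probability will be expressed through
$$
\beta_n:=\frac{b_n}2-\frac9{\sqrt{1-p}} .
$$

\begin{thm}\label{main}
For $\alpha,p\in(0,1)$ there is $n_0=n_0(\alpha,p)$ with the following property. Let $n\ge n_0$,
$\beta_n\ge0$ and $\mu\in\mathbb R^n$, and consider any $m_n\ge1$ changepoints $\tau_k$ of $\mu$ that
satisfy $D_k\le n^p$ and (\ref{energy}). With probability at least $1-\exp(-\beta_n^2/2)$ there is, for
every one of these $\tau_k$, an interval $J\in\mathcal C(\alpha)$ with
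$$
\tau_k\in J\subset[\tau_k-\rho_k,\ \tau_k+\rho_k].
$$
In particular, if $b_n\to\infty$, then this event has probability tending to one, uniformly in $\mu$.
\end{thm}

The theorem follows from a statement about one window $(\tau_k-U,\tau_k+V]$: if the energy inside the
window exceeds the threshold, then LBD finds $\tau_k$ inside the window.

\begin{prop}\label{window}
For $\alpha,p\in(0,1)$ there is $n_0=n_0(\alpha,p)$ with the following property. Let $n\ge n_0$,
$\beta_n\ge0$ and $1\le m_n\le n$. Let $U\le\tau_k-\tau_{k-1}$ and $V\le\tau_{k+1}-\tau_k$ be positive
integers with $U,V\le n^p$ and
\begin{equation}\label{wenergy}
\Delta_k\sqrt{\frac{UV}{U+V}}\ \ge\ \sqrt{2\log\frac n{U\wedge V}}+\sqrt{2\log m_n}+b_n .
\end{equation}
Then, with probability at least $1-m_n^{-1}\exp(-\beta_n^2/2)$, some $J\in\mathcal C(\alpha)$ satisfies
$$
\tau_k\in J\subset[\tau_k-U+1,\ \tau_k+V-1].
$$
\end{prop}

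The assumption $D_k\le n^p$ excludes a basic example, namely one short raised segment in an otherwise
constant sequence. For gaps of order $n$, Jang and Walther remark that detection holds with $\log\log n$
in place of $b_n$. If only one of the two gaps is long, no such change is needed.

\begin{cor}\label{long}
The last assertion of Theorem~\ref{main} remains true if $D_k\le n^p$ is replaced by $\delta_k\le n^p$.
\end{cor}

\subsection{The number of changepoints}

Let $N(\alpha)$ be the maximal number of pairwise disjoint intervals in $\mathcal C(\alpha)$. By
(\ref{valid}) it is a lower confidence bound for $K_n$. Applying the proposition to half of each gap
gives Theorem~3.4 of \citet{JW}.

\begin{cor}\label{number}
Let $b_n\to\infty$ and suppose that every changepoint satisfies $D_k\le n^p$ and
$$
\Delta_k\sqrt{\frac{\delta_kD_k}{\delta_k+D_k}}\ \ge\ \sqrt{4\log\frac n{\delta_k}}+\sqrt{4\log K_n}+b_n .
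$$
Then $\mathbb P(N(\alpha)\ge K_n)\to1$ and $\mathbb P(N(\alpha)=K_n)\ge1-\alpha-o(1)$, uniformly in $\mu$.
\end{cor}

\appendix
\section{Proofs}\label{proofs}

\subsection{Proof of Lemma~\ref{lattice}}

Let $\ell\le\ell_{\max}$. An interval in $(0,n]$ with length $x$ and with one endpoint at $c$ lies in
$\mathcal J_\ell$ exactly if $\ell=\ell(x)$ and $d_\ell$ divides both $x$ and $c$. Since we may take the
interval $(0,x]$, this gives the description of $\mathcal L_n$. The definition of $\mathcal K_\ell$ asks
that the shorter arm (the left one in a tie) lie in $\mathcal J_\ell$ and that the other arm have its
length in $\mathcal L_n$. The second claim follows because the center is an endpoint of both arms.
\hfill$\Box$

\subsection{Proof of Proposition~\ref{window}}

Write $\tau=\tau_k$, $\Delta=\Delta_k$, $W=U\wedge V$ and
$$
\epsilon:=\frac1{\sqrt{2(1-p)\log n}},\qquad\Lambda:=\lceil\log_2n\rceil .
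$$
Choose $n_0$ so that for all $n\ge n_0$
$$
\epsilon\le1/8,\qquad n^p\le n/8,\qquad\sqrt{2\log(en)}\le\Lambda,\qquad
\epsilon\log(4\Lambda^7/\alpha)\le1 .
$$
For $Z\sim N(0,1)$ and $y\ge0$ we use the bound $\mathbb P(Z\ge y)\le\frac12e^{-y^2/2}$.

\paragraph{Rounding.}
Every positive integer $x\le n^p$ has $\ell(x)\le\ell_{\max}$ and $d(x)\le\lceil\epsilon x\rceil$, so
\begin{equation}\label{mesh}
d(x)-1\le\lfloor\epsilon x\rfloor .
\end{equation}
The range $[2^{\ell(x)},2^{\ell(x)+1})$ has at least $d(x)$ integers, so it contains a run of $d(x)$
consecutive integers that includes $x$. One of them is a multiple of $d(x)$. Hence $x$ is within
$\lfloor\epsilon x\rfloor$ of a member of $\mathcal L_n$. Applied to $U-2\lfloor\epsilon U\rfloor$ and
to $V-2\lfloor\epsilon V\rfloor$, this gives $u,v\in\mathcal L_n$ with
\begin{equation}\label{arms}
(1-3\epsilon)U\le u\le U-\lfloor\epsilon U\rfloor,\qquad
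(1-3\epsilon)V\le v\le V-\lfloor\epsilon V\rfloor .
\end{equation}
Round $\tau$ down to a multiple $c$ of $d(u\wedge v)$. Then
$0\le\tau-c\le\lfloor\epsilon(u\wedge v)\rfloor$ by (\ref{mesh}), and so
$$
\tau-U\ \le\ c-u\ <\ \tau\ <\ c+v\ \le\ \tau+V .
$$
By Lemma~\ref{lattice}, $t=(c-u,c,c+v)$ is a Bonferroni triplet. Its interval $J=[c-u+1,c+v-1]$
satisfies $\tau\in J\subset[\tau-U+1,\tau+V-1]$, so it remains to show that the test at $t$ rejects.

The left arm lies before the jump, and so does a fraction $(\tau-c)/v\le\epsilon$ of the right arm.
Therefore $T_t$ is distributed as $|\theta+Z|$, where by (\ref{arms})
\begin{equation}\label{mean}
\theta=\Delta\Bigl(1-\frac{\tau-c}v\Bigr)\Bigl(\frac1u+\frac1v\Bigr)^{-1/2}
\ \ge\ (1-4\epsilon)\,\Delta\sqrt{\frac{UV}{U+V}},
\end{equation}
since $(1-\epsilon)\sqrt{1-3\epsilon}\ge1-4\epsilon$.

\paragraph{Counting.}
We have $d_\ell\ge2^\ell/\Lambda$ for all $\ell$. So each of the at most $\Lambda$ dyadic ranges
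contributes at most $\Lambda$ lengths, and $\#\mathcal L_n\le\Lambda^2$. Now let
$\ell=\ell(u\wedge v)$, so that $2^\ell\ge W/4$ by (\ref{arms}). The triplets in the block of $t$ have
at most $\Lambda n/2^\ell$ different centers: for block $1$ because then $2^\ell<\log n\le\Lambda$, and
for any other block because the centers are positive multiples of $d_\ell$. By Lemma~\ref{lattice} the
block has at most $\Lambda^2\cdot\Lambda^2\cdot4\Lambda n/W$ members. Its index and the harmonic sum in
$\alpha_t$ are each at most $\Lambda$. Thus $1/\alpha_t\le(4\Lambda^7/\alpha)\,n/W$, and
\begin{equation}\label{crit}
z(\alpha_t/2)\ \le\ \sqrt{2\log\frac1{\alpha_t}}
\ \le\ \sqrt{2\log\frac nW}+\epsilon\log\frac{4\Lambda^7}\alpha
\ \le\ \sqrt{2\log\frac nW}+1 .
\end{equation}
The middle step is $\sqrt{r^2+2y}\le r+y/r$ with $r=\sqrt{2\log(n/W)}\ge1/\epsilon$.

\paragraph{Comparing.}
Insert (\ref{wenergy}) into (\ref{mean}). Both square roots on the right of (\ref{wenergy}) are at most
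$\sqrt{2\log n}$, so the factor $1-4\epsilon$ lowers each by at most $4/\sqrt{1-p}$. It lowers $b_n$ by
at most $b_n/2$. Together with (\ref{crit}) this gives
$\theta-z(\alpha_t/2)\ge\sqrt{2\log m_n}+\beta_n$. Hence
$$
\mathbb P\bigl(T_t\le z(\alpha_t/2)\bigr)\ \le\ \mathbb P\bigl(Z\ge\sqrt{2\log m_n}+\beta_n\bigr)
\ \le\ m_n^{-1}\exp(-\beta_n^2/2).\eqno\Box
$$

\subsection{Proof of Theorem~\ref{main}}\label{pfmain}

Fix one of the $m_n$ changepoints and drop the index $k$ from $\Delta,\delta,D,g,\rho$. Cut both gaps at
the claimed precision:
$$
U:=(\tau_k-\tau_{k-1})\wedge\lceil\rho\rceil,\qquad V:=(\tau_{k+1}-\tau_k)\wedge\lceil\rho\rceil .
$$
Then $U-1,V-1<\rho$ and $U,V\le n^p$. So the theorem follows from Proposition~\ref{window} and a union
bound over the $m_n$ changepoints, once we have checked (\ref{wenergy}). In terms of $g$, the
assumption (\ref{energy}) and the claim (\ref{wenergy}) read
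$$
\frac1\delta+\frac1D\le\frac1{g(\delta)}\qquad\text{and}\qquad
\frac1U+\frac1V\le\frac1{g(U\wedge V)} .
$$
The function $g$ is decreasing, and $g\ge\Delta^{-2}$ because $b_n\ge1$. In particular
$\Delta^{-2}\le g(\delta)<\delta\le n$, so $\rho$ is well defined and positive.

If $\delta\ge2g(\delta)$, then $\delta\ge2g(\delta)\ge\Delta^{-2}$ and
$\rho=2g(\Delta^{-2})\ge\Delta^{-2}$. The shorter arm $W=\delta\wedge\lceil\rho\rceil$ satisfies
$W\ge2g(W)$: for $W=\delta$ this is the assumption, and otherwise $W\ge\rho=2g(\Delta^{-2})\ge2g(W)$.
Hence $1/U+1/V\le2/W\le1/g(W)$.

If $\delta<2g(\delta)$, then $1/\rho=1/g(\delta)-1/\delta$ lies in $[1/D,1/\delta)$, so
$\delta<\lceil\rho\rceil\le D$. The arms are therefore $\delta$ and $\lceil\rho\rceil$, and
$1/U+1/V\le1/\delta+1/\rho=1/g(\delta)$. \hfill$\Box$

\subsection{Proof of Corollary~\ref{long}}

Take $U,V$ as in Section~\ref{pfmain}. The verification of (\ref{wenergy}) there did not use
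$D\le n^p$, and $W=U\wedge V\le\delta\le n^p$. Replace the longer arm by $\Lambda W$ if it exceeds this
value. This leaves $W$ unchanged and multiplies $1/U+1/V$ by at most $1+1/\Lambda$, so the left side of
(\ref{wenergy}) is multiplied by at least $1-1/\Lambda$. For large $n$ we have
$\Lambda\ge2\sqrt{2\log n}\ge2$, so (\ref{wenergy}) holds for the new window with $b_n/2-1$ in place of
$b_n$, and both arms are at most $\Lambda n^p\le n^{(1+p)/2}$. Apply Proposition~\ref{window} with
$(1+p)/2$ in place of $p$ and take a union bound. \hfill$\Box$

\subsection{Proof of Corollary~\ref{number}}

Take $U=\lceil(\tau_k-\tau_{k-1})/2\rceil$ and $V=\lceil(\tau_{k+1}-\tau_k)/2\rceil$. This window keeps
at least $1/\sqrt2$ of the energy of $\tau_k$, and
$\sqrt{2\log(n/(U\wedge V))}\le\sqrt{2\log(n/\delta_k)}+2$. So (\ref{wenergy}) holds with $m_n=K_n$ and
with $b_n/\sqrt2-2$ in place of $b_n$. By Proposition~\ref{window} and a union bound, with probability
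tending to one every $\tau_k$ is covered by a reported interval that lies strictly between the midpoints
of its two gaps. These $K_n$ intervals are disjoint, which proves the first claim. On the event in
(\ref{valid}) we have $N(\alpha)\le K_n$, which proves the second. \hfill$\Box$

\end{document}
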